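\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mdp}{mid}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Pure Differential Privacy in Infinite Dimensions\\ and the Small Ball Problem for the Brownian Sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}

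\begin{document}

\maketitle

\begin{abstract}
Gaussian noise gives approximate differential privacy (DP) to functional summaries whose sensitivity is bounded in a Cameron--Martin norm. In infinite dimensions no elliptical noise gives them pure DP. We determine when some other noise does. In a separable Banach space, such a noise exists if and only if the Wiener process $W$ with the given covariance satisfies $\Lambda:=\lim_{r\to0}-2r^2\log P(\sup_{t\le1}\|W_t\|\le r)<\infty$. For $\ep\le1$ and summaries of unit sensitivity and unrestricted range, the minimax error over all $\ep$-DP mechanisms is $\sqrt\Lambda/\ep$, up to absolute constants. We prove a product inequality for $\Lambda$ in the supremum norm and use it to find the order of $\Lambda$ for tensor powers of damped Brownian kernels. This calculation also determines the order of the logarithmic small ball probability of the Brownian sheet $B_d$ on $[0,1]^d$: for every fixed $d\ge2$, as $r\to0$,
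\[
-\log P(\|B_d\|_\infty\le r)\asymp r^{-2}\log^{2d-1}(1/r).
\]
Talagrand proved this for $d=2$, and it was conjectured for $d\ge3$.
\end{abstract}

\section{Introduction}\label{s:intro}

The usual way to sanitize a curve or a surface is to choose a covariance $C$, bound the influence of one record in the Cameron--Martin (reproducing kernel) norm of $C$, and add a Gaussian process with that covariance \citep{hall,mirshani}. Kernel and penalized estimators come with natural bounds in this norm. The resulting guarantee is $(\ep,\delta)$-differential privacy with $\delta>0$. \citet{ra} tried to remove $\delta$ by giving the noise heavier tails, and proved that no elliptical distribution of infinite rank can do so. Their theorem does not say whether the obstruction lies in the elliptical family or in the problem itself. For which covariances is pure DP possible at all, and at what cost?

We answer both questions in every separable Banach space. Run a Wiener process with covariance $C$, and let $\Lambda/2$ be the exponential rate at which its probability of remaining in the unit ball decays. Pure DP noise for the Cameron--Martin unit ball exists exactly when $\Lambda<\infty$. For $\ep\le1$ the smallest expected error is $\sqrt\Lambda/\ep$, up to absolute constants. No mechanism, additive or otherwise, does better uniformly over all values of the summary. In a Hilbert space the condition says that $C^{1/2}$ has finite trace.

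The supremum norm is needed for releasing point evaluations, and there the trace condition is not sufficient. Our main tool in this setting is an inequality for product kernels: taking a product with a second kernel multiplies $\sqrt\Lambda$ by at least the trace of that kernel's square root. We use it to obtain matching upper and lower bounds for the Brownian sheet kernel in any fixed number of variables, with any nonincreasing damping of the fine scales in each variable.

The same bound answers a question in probability. The Brownian sheet $B_d$ is a Wiener process with values in $C([0,1]^{d-1})$. A lower bound on $\Lambda$ for its discretizations is therefore an upper bound on its small ball probability, and we obtain
\begin{equation}\label{eq:sheet}
-\log P\Big(\sup_{[0,1]^d}|B_d|\le r\Big)\asymp r^{-2}\log^{2d-1}(1/r),\qquad r\to0,
\end{equation}
for every fixed $d\ge2$. To our knowledge this was open for all $d\ge3$. Through known equivalences it gives the order of the $L^2$ metric entropy of multivariate distribution functions. It also gives the order of the uniform norm entropy numbers of the Sobolev classes $W^\alpha_p$ of mixed smoothness, for $1<p<\infty$ and $\alpha>\max(1/p,1/2)$.

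{\bf Related Work:} Differential privacy and the Laplace mechanism are due to \citet{dmns}. Gaussian mechanisms for functions were developed by \citet{hall} and \citet{mirshani}; see \citet{chen} for a recent treatment. \citet{lin} obtained pure DP in infinite dimensions by adding independent Laplace variables to the coefficients of the summary, with sensitivity measured in a weighted $\ell^1$ norm. The sufficiency half of our Corollary \ref{c:hilbert} follows from their mechanism and the Cauchy--Schwarz inequality, and the explicit noise in Theorem \ref{t:damped} is of their type. For linear queries in finite dimensions, \citet{ht} and \citet{bdkt} determined the optimal Euclidean error up to factors polylogarithmic in the dimension. Such factors diverge in the limit needed here.

Ground states were proposed as scalar noise densities, in a regime of many compositions, by \citet{alghamdi}. \citet{naor} relates the Dirichlet eigenvalue of a unit ball to random partitions of a normed space through convex subsets of small perimeter. Our noise uses such a subset, found by the level set argument of \citet{cheeger}. Constants like $\Lambda$ appear in Chung-type laws of the iterated logarithm \citep{acosta}. Trace norms were used to gain one logarithm per variable in combinatorial discrepancy by \citet{mnt}. Our one-variable estimate is a weighted form of a theorem of \citet{talagrand}. Its proof collects a contribution from each level of a tree, as do recent lower bounds for continual counting \citep{bdl,hl}, and we claim no novelty for that device.

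For $d=2$, \eqref{eq:sheet} is the theorem of \citet{talagrand}; see also \citet{temlyakov}. For all $d$, the upper bound on $-\log P$ is due to \citet{dkll}. Comparison with the $L^2$ norm gives a lower bound with exponent $2d-2$ on the logarithm. The work of \citet{bl} and \citet{blv} raises this exponent by a small positive amount depending on $d$. Those results go through a deterministic inequality for sums of Haar functions. Our proof uses the Markov property in one variable instead, and does not establish the conjectured sharp form of that inequality.

{\bf Organization:} Section \ref{s:setup} fixes the privacy model. Section \ref{s:rate} introduces $\Lambda$ and states the product inequality. Section \ref{s:dp} gives the criterion for pure DP and applies it in Hilbert spaces and in spaces of continuous functions. Section \ref{s:sheet} treats the Brownian sheet, and Section \ref{s:discussion} discusses limitations. The main ideas are sketched as they arise, and complete proofs are in Section \ref{s:proofs}.

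\section{Cameron--Martin Sensitivity}\label{s:setup}

Let $(\X,\|\cdot\|)$ be a real separable Banach space with its Borel $\sigma$-algebra. Let $C\neq0$ be the covariance of a centered Gaussian measure on $\X$. Its Cameron--Martin space $(\HH,|\cdot|)$ is a separable Hilbert space, continuously embedded in $\X$. If $\X=C(S)$ for a compact metric space $S$, then $\HH$ is the reproducing kernel Hilbert space of the covariance function. We use two standard facts, for which see \citet{bogachev}.
\begin{itemize}
\item If $(e_i)$ is an orthonormal basis of $\HH$ and the $\beta_i$ are independent standard Brownian motions, then $W_t=\sum_i\beta_i(t)e_i$ converges almost surely in $C([0,1];\X)$. Its law does not depend on the basis. This is the \emph{Wiener process} with covariance $C$.
\item \emph{Anderson's inequality.} If $Z$ is a centered Gaussian element of a separable Banach space and $A$ is a symmetric convex Borel set, then $P(Z+y\in A)\le P(Z\in A)$ for all $y$.
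\end{itemize}

A summary $T$, defined on a space of databases, has sensitivity $\Delta$ if $|T(D)-T(D')|\le\Delta$ for all adjacent $D$ and $D'$. By scaling we take $\Delta=1$.

\begin{definition}\label{d:dp}
A \emph{mechanism} is a family $M=(M(h))_{h\in\HH}$ of random elements of $\X$. It is \emph{$\ep$-DP} if
\[
P(M(h)\in A)\le e^\ep P(M(h')\in A)
\]
for all Borel sets $A$ and all $h,h'\in\HH$ with $|h-h'|\le1$. A random element $X$ is an \emph{$\ep$-DP noise} if $M(h)=h+X$ is $\ep$-DP. We put
\[
R(\ep)=\inf_M\sup_{h\in\HH}\E\|M(h)-h\|,\qquad R_{\rm add}(\ep)=\inf_X\E\|X\|,
\]
where the infima run over $\ep$-DP mechanisms and $\ep$-DP noises, and $\inf\emptyset=\infty$.
\end{definition}

Thus $X$ is an $\ep$-DP noise exactly when $T(D)+X$ is $\ep$-DP for every summary of sensitivity one. The supremum over all $h$ models a summary with no prior bound on its size, such as a sum of arbitrarily many records from the unit ball of $\HH$. A summary known to lie in a bounded set may be easier to release, and our lower bounds for non-additive mechanisms do not cover that case.

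\section{The Confinement Rate of a Covariance}\label{s:rate}

Let $F\ne\{0\}$ be a finite dimensional subspace of $\HH$. Gradients, volumes and Brownian motion in $F$ refer to the Euclidean norm $|\cdot|$. The set $\Omega_F=\{f\in F:\|f\|<1\}$ is bounded, open, symmetric and convex. Its first Dirichlet eigenvalue is
\begin{equation}\label{eq:rayleigh}
\lambda(F)=\inf\Big\{\int_F|\nabla\psi|^2:\ \psi\in C_c^\infty(\Omega_F),\ \int_F\psi^2=1\Big\}.
\end{equation}
The infimum is unchanged if we allow Lipschitz functions that vanish outside $\Omega_F$. A translate of $a\Omega_F$ has eigenvalue $\lambda(F)/a^2$. We set $\lambda(\{0\})=0$.

\begin{definition}
The \emph{confinement rate} of $\HH$ in $\X$ is $\Lambda=\Lambda(\HH)=\sup_F\lambda(F)\in(0,\infty]$, where $F$ runs over the finite dimensional subspaces of $\HH$.
\end{definition}

Let $S_F(t)$ be the probability that standard Brownian motion in $F$, started at $0$, has $\X$-norm at most one throughout $[0,t]$. The following facts are consequences of the spectral theorem and Anderson's inequality.

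\begin{lemma}\label{l:basic}
Let $F$ and $G$ be finite dimensional subspaces of $\HH$.
\begin{enumerate}
\item[(a)] $S_F(t)\ge e^{-\lambda(F)t/2}$ for all $t>0$. If $|f|\le a\|f\|$ on $F$, then $S_F(t)\le e^{-\lambda(F)(t-a^2)/2}$ for $t\ge a^2$.
\item[(b)] If $F\perp G$, then $\lambda(F\oplus G)\ge\lambda(F)+\lambda(G)$. In particular $\lambda$ is monotone under inclusion.
\item[(c)] If finite dimensional subspaces $F_n$ increase and have dense union in $\HH$, then $\lambda(F_n)\uparrow\Lambda$.
\item[(d)] For all $r>0$ we have $e^{-\Lambda/(2r^2)}\le P(\sup_{t\le1}\|W_t\|\le r)\le S_F(r^{-2})$. Consequently
\[
\Lambda=\lim_{r\to0}\,-2r^2\log P\Big(\sup_{t\le1}\|W_t\|\le r\Big).
\]
\end{enumerate}
\end{lemma}

Now let $\HH\subset C(S)$ and $\HH'\subset C(S')$ be Cameron--Martin spaces, with $S$ and $S'$ compact metric spaces. The Hilbert tensor product $\HH\otimes\HH'\subset C(S\times S')$ is the space of the product kernel. For a Borel probability measure $\nu$ on $S'$, let $\tau(\HH',\nu)$ be the sum of the singular values of the natural map $\HH'\to L^2(\nu)$. Equivalently, it is the trace of the square root of the covariance operator on $L^2(\nu)$.

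\begin{theorem}[Product inequality]\label{t:product}
With all confinement rates taken in the supremum norm,
\[
\Lambda(\HH\otimes\HH')\ge\tau(\HH',\nu)^2\,\Lambda(\HH).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The square root of the second covariance provides functions $k_x\in\HH'$, one for each $x\in S'$, whose rank one covariances average to the whole. The Dirichlet energy is linear in the covariance, so it is an average of energies in the directions $\HH\otimes k_x$. For these directions we keep only the constraint on the section $S\times\{x\}$. This leaves the problem for $\HH$, scaled by $k_x(x)$. The average of $k_x(x)$ is $\tau(\HH',\nu)$.
\end{proof}

Anderson's inequality lets one keep any single independent component of a Gaussian process when bounding a small ball probability. Formula \eqref{eq:rayleigh} lets us add the contributions of all the components, even when their supports overlap. This is the source of the gain in Section \ref{s:sheet}.

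\section{Achieving Pure DP}\label{s:dp}

\subsection{A Criterion in Banach Spaces}

\begin{theorem}\label{t:dp}
Let $\HH$ be the Cameron--Martin space of a nonzero Gaussian covariance on a separable Banach space $\X$, and let $\ep>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is an $\ep$-DP noise in $\X$.
\item[(ii)] There are an $\ep$-DP mechanism $M$ and $\rho_0<\infty$ such that $P(\|M(h)-h\|\le\rho_0)\ge3/4$ for all $h\in\HH$.
\item[(iii)] $\Lambda<\infty$, that is, $-\log P(\sup_{t\le1}\|W_t\|\le r)=O(r^{-2})$ as $r\to0$.
\end{enumerate}
Moreover, for $0<\ep\le1$,
\begin{equation}\label{eq:risk}
\frac{\sqrt\Lambda}{160\,\ep}\le R(\ep)\le R_{\rm add}(\ep)\le\frac{32\sqrt\Lambda}{\ep}.
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
The probability of a given output varies slowly with the input, and is typically concentrated on inputs near that output. Its square root, suitably cut off, is then a test function for \eqref{eq:rayleigh}. Conversely, some level set $A$ of the first eigenfunction of $\Omega_F$ is convex and has slowly growing neighborhoods. A density that decays exponentially in the distance to $A$ is private, and keeps its mass near $A$. If $\Lambda<\infty$, then Lemma \ref{l:basic}(b) and (c) force the eigenvalues of late blocks of a basis to be small. The noises built on these blocks can therefore be summed in $\X$.
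\end{proof}

No moment assumption is made in (i). Theorem \ref{t:dp} gives Theorem \ref{t:product} a meaning for privacy: passing to a product kernel multiplies the optimal uniform error by at least an absolute constant times $\tau(\HH',\nu)$.

\begin{corollary}\label{c:hilbert}
Let $\X$ be a Hilbert space and let $s_k^2$ be the eigenvalues of $C$, with $s_k\ge0$. Then
\[
\tfrac12\sum_ks_k\le\sqrt\Lambda\le\tfrac\pi2\sum_ks_k.
\]
In particular, an $\ep$-DP noise exists if and only if $C^{1/2}$ has finite trace.
\end{corollary}

\begin{example}[Sobolev sensitivity]
Let $\HH$ be the isotropic Sobolev space of order $\alpha$ on $[0,1]^m$, and let $\X=L^2([0,1]^m)$. Then $s_k\asymp k^{-\alpha/m}$, so the Gaussian mechanism is available for $\alpha>m/2$. Pure DP noise exists exactly for $\alpha>m$. In the range $m/2<\alpha\le m$ every noise distribution fails, elliptical or not.
\end{example}

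\subsection{Continuous Functions of Several Variables}

Recall the Schauder functions on $[0,1]$, which are the integrals of the $L^2$-normalized Haar functions. Level $0$ consists of $u_{0,1}(x)=x$. Level $j\ge1$ consists of $2^{j-1}$ tents $u_{j,k}$ of height $2^{-(j+1)/2}$, supported on the dyadic intervals of length $2^{-(j-1)}$.

Fix a nonincreasing sequence $b=(b_j)_{j\ge0}$ of nonnegative numbers with $b_0>0$. Let $\HH_b\subset C([0,1])$ be the Hilbert space with orthonormal basis $\{b_ju_{j,k}:b_j>0\}$. For $b\equiv1$ its kernel is the Brownian covariance $\min(x,x')$, and in general we call it a \emph{damped Brownian kernel}. The kernel of $\HH_b^{\otimes m}$ is dominated by a multiple of the Brownian sheet kernel, so it is a Gaussian covariance on $C([0,1]^m)$. Put
\[
N_m(b)=\Big(\sum_jb_j^{2/3}\Big)^{3/2}\Big(\sum_jb_j\Big)^{m-1}\in(0,\infty].
\]

\begin{theorem}\label{t:damped}
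For every $m\ge1$ there are constants $0<c_m\le C_m<\infty$ such that, for every sequence $b$ as above, the confinement rate in $C([0,1]^m)$ satisfies
\[
c_mN_m(b)\le\sqrt{\Lambda(\HH_b^{\otimes m})}\le C_mN_m(b).
\]
Hence an $\ep$-DP noise with continuous paths exists if and only if $\sum_jb_j^{2/3}<\infty$. In that case there is one with independent Laplace coefficients and $\E\|X\|_\infty\le8m^{3/2}N_m(b)/\ep$. For $\ep\le1$ this is optimal among all mechanisms, up to a factor depending only on $m$.
\end{theorem}

\begin{proof}[Proof Sketch]
For $m=1$, the oscillation of a function bounds a weighted sum of local contrasts over all scales. Each contrast is translated by one member of an orthonormal family in $\HH_b$, so it cannot be concentrated without a cost in Dirichlet energy. Theorem \ref{t:product} then contributes a factor of order $\sum_jb_j$ for each further variable. The upper bound is a direct calculation for the Laplace noise.
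\end{proof}

\begin{example}[Point evaluations]
Take $m=1$ and $b_j=(j+1)^{-\gamma}$ with $\gamma\ge0$. By \eqref{eq:trace} below, the trace of $C^{1/2}$ on $L^2([0,1])$ is comparable to $\sum_jb_j$. Pure DP noise therefore exists in $L^2([0,1])$ exactly when $\gamma>1$, and in $C([0,1])$ exactly when $\gamma>3/2$. The Gaussian mechanism has continuous paths for every $\gamma\ge0$.
\end{example}

\begin{example}[Release on a grid]\label{e:grid}
Take $b_j=1$ for $j\le L$ and $b_j=0$ for $j>L$. Then $\HH_b^{\otimes m}$ is the Cameron--Martin space of the Brownian sheet observed on a grid with $n=2^L\ge2$ points per axis and interpolated multilinearly. For fixed $m$ and $\ep\le1$, the optimal expected maximum error on the grid has order $(\log n)^{m+1/2}/\ep$.
\end{example}

\section{Small Balls of the Brownian Sheet}\label{s:sheet}

The Brownian sheet $B_d$ is the continuous centered Gaussian process on $[0,1]^d$ with covariance $\prod_{a\le d}\min(x_a,x_a')$.

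\begin{theorem}\label{t:sheet}
For every $d\ge2$ there are $c_d,C_d,r_d>0$ such that, for $0<r<r_d$,
\[
c_d\,r^{-2}\log^{2d-1}(1/r)\le-\log P(\|B_d\|_\infty\le r)\le C_d\,r^{-2}\log^{2d-1}(1/r).
\]
\end{theorem}

The right inequality is the theorem of \citet{dkll}. Our contribution is the left inequality for $d\ge3$.

\begin{proof}[Proof Sketch]
Treat one variable as time, and put the other $m=d-1$ on the grid of Example \ref{e:grid}. The eigenvalue has order $(\log n)^{2m+1}=(\log n)^{2d-1}$. By Lemma \ref{l:basic}(a), it controls the survival probability at time $r^{-2}$ as long as $n^m$ is at most a small multiple of $1/r$.
\end{proof}

Theorem \ref{t:sheet} determines the size of two function classes used in nonparametric statistics. Let $\mathcal F_d$ be the class of distribution functions of probability measures on $[0,1]^d$, and let $N(\mathcal F_d,r)$ be the number of $L^2([0,1]^d)$ balls of radius $r$ needed to cover it. On the $d$-dimensional torus, let $W_p^\alpha$ be the Sobolev space of mixed smoothness $\alpha$, with norm
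\[
\Big\|\sum_{k\in\mathbb Z^d}\prod_{a\le d}(1+k_a^2)^{\alpha/2}\,\hat f(k)e^{ik\cdot x}\Big\|_{L^p},
\]
and let $U_p^\alpha$ be its unit ball. Write $e_n(U)$ for the infimum of the radii at which $2^n$ balls in the supremum norm cover $U$.

\begin{corollary}\label{c:entropy}
Fix $d\ge2$.
\begin{enumerate}
\item[(a)] $\log N(\mathcal F_d,r)\asymp r^{-1}\log^{d-1/2}(1/r)$ as $r\to0$.
\item[(b)] For fixed $1<p<\infty$ and $\alpha>\max(1/p,1/2)$, we have $e_n(U_p^\alpha)\asymp n^{-\alpha}(\log n)^{\alpha(d-1)+1/2}$ as $n\to\infty$.
\end{enumerate}
\end{corollary}

In both parts the upper bounds and the case $d=2$ were known. See \citet{bgl} for (a), and \citet[Chapter 6]{dtu} for (b).

\section{Discussion}\label{s:discussion}

For Cameron--Martin sensitivity, the Gaussian mechanism needs only that the Wiener process exist. Pure DP noise needs that process to have the same small ball exponent as Brownian motion on the line. The constant in front of that exponent gives the optimal error, and its variational formula makes it tractable for product kernels.

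Several questions remain. We have treated only sensitivity sets that are Hilbert balls, and our lower bounds for general mechanisms use an unrestricted range for the summary. The noise in Theorem \ref{t:dp} is defined through eigenfunctions, and we give no efficient sampler for it, although the noise in Theorem \ref{t:damped} is explicit. Theorem \ref{t:sheet} gives the order of the logarithmic probability and leaves its leading constant undetermined. Finally, our argument applies to distributions of functions. It gives no lower bound for an individual Haar sum or for the discrepancy of an individual point set.

\section{Proofs}\label{s:proofs}

The new inequality in Theorem \ref{t:sheet} depends only on Lemma \ref{l:basic}, Theorem \ref{t:product}, and Steps 1 and 2 in the proof of Theorem \ref{t:damped}.

\begin{proof}[Proof of Lemma \ref{l:basic}]
Let $\beta$ be standard Brownian motion in $F$, and let $N=\dim F\ge1$. The law of $\sup_{s\le t}\|\beta_s\|$ has no atoms, so open and closed balls give the same $S_F(t)$.

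(a) For $y\in\X$, consider the slice $\Omega_y=\{f\in F:\|f+y\|<1\}$. If it is nonempty, let $\lambda_y$ be its first Dirichlet eigenvalue and $\psi$ a bounded positive eigenfunction. For $f\in\Omega_y$,
\[
e^{-\lambda_yt/2}\psi(f)=\E\big[\psi(f+\beta_t);\ f+\beta_s\in\Omega_y\text{ for all }s\le t\big]\le(\sup\psi)\,S_F(t),
\]
by Anderson's inequality in $C([0,t];\X)$. Taking the supremum over $f$ gives
\begin{equation}\label{eq:slice}
e^{-\lambda_yt/2}\le S_F(t).
\end{equation}
The case $y=0$ is the first claim.

For the second, kill $\beta$ when it leaves $\Omega_F$. At time $a^2$ its density is bounded by the Gaussian density, whose $L^2$ norm is $(4\pi a^2)^{-N/4}$. Over the remaining time the killed semigroup multiplies $L^2$ norms by at most $e^{-\lambda(F)(t-a^2)/2}$. Since $\vol(\Omega_F)\le(2a)^N$, the Cauchy--Schwarz inequality gives
\[
S_F(t)\le(2a)^{N/2}(4\pi a^2)^{-N/4}e^{-\lambda(F)(t-a^2)/2}\le e^{-\lambda(F)(t-a^2)/2}.
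\]

(b) Combining \eqref{eq:slice} with the last bound and letting $t\to\infty$ shows that $\lambda_y\ge\lambda(F)$ for every nonempty slice. Let $\psi\in C_c^\infty(\Omega_{F\oplus G})$. Applying this on each slice parallel to $F$ and integrating over $G$ gives $\int|\nabla_F\psi|^2\ge\lambda(F)\int\psi^2$. The same holds with $F$ and $G$ exchanged. Add the two inequalities.

(c) Fix $F$ and $0<\theta<1$, and let $\Pi$ be the orthogonal projection onto $F_n$, restricted to $F$. For large $n$ we have $\|\Pi f\|\ge\theta\|f\|$ on $F$, because $F$ is finite dimensional and $\HH$ is continuously embedded in $\X$. If $\psi\in C_c^\infty(\Omega_{\Pi F})$, then $\psi\circ\Pi$ is supported in $\theta^{-1}\Omega_F$, and $|\nabla(\psi\circ\Pi)|\le|\nabla\psi|\circ\Pi$. Hence $\theta^2\lambda(F)\le\lambda(\Pi F)\le\lambda(F_n)$. Let $n\to\infty$ and $\theta\to1$, and take the supremum over $F$.

(d) Extend an orthonormal basis of $F$ to one of $\HH$. Then $W$ is the sum of a standard Brownian motion in $F$ and an independent process. Anderson's inequality and Brownian scaling give the upper bound. The partial sums of the series for $W$ are standard Brownian motions in subspaces $F_n$, and they converge in $C([0,1];\X)$. Since the event in question is closed, the portmanteau theorem and (a) give
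\[
P\Big(\sup_{t\le1}\|W_t\|\le r\Big)\ge\limsup_nS_{F_n}(r^{-2})\ge e^{-\Lambda/(2r^2)}.
\]
Thus $-2r^2\log P(\sup_{t\le1}\|W_t\|\le r)$ is at most $\Lambda$. By the upper bound and (a), its lower limit as $r\to0$ is at least $\lambda(F)$ for every $F$.
\end{proof}

For later use, put $\kappa_F=\max\{\|f\|:f\in F,\ |f|=1\}$. A maximizing line meets $\Omega_F$ in an interval of length $2/\kappa_F$, so monotonicity gives
\begin{equation}\label{eq:line}
\sqrt{\lambda(F)}\ge\pi\kappa_F/2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:product}]
Let $F\subset\HH$ be finite dimensional, with orthonormal basis $(f_i)$. Let $s_1,\dots,s_n$ be finitely many of the nonzero singular values of the compact map $\HH'\to L^2(\nu)$. Choose corresponding orthonormal vectors $e_1,\dots,e_n\in\HH'$, so that the continuous functions $\phi_l=e_l/s_l$ are orthonormal in $L^2(\nu)$. Let $G$ be the span of the orthonormal family $(f_i\otimes e_l)$. For $x\in S'$ define
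\[
k_x=\sum_{l\le n}\phi_l(x)e_l\in\HH'.
\]
Then $k_x(x)=\sum_ls_l\phi_l(x)^2\ge0$ and $\int k_x(x)\,d\nu(x)=\sum_ls_l$.

Let $\psi\in C_c^\infty(\Omega_G)$. We have $\partial_{f_i\otimes k_x}\psi=\sum_l\phi_l(x)\,\partial_{f_i\otimes e_l}\psi$. Orthonormality of the $\phi_l$ therefore gives, at every point of $G$,
\begin{equation}\label{eq:frame}
|\nabla\psi|^2=\int\sum_i(\partial_{f_i\otimes k_x}\psi)^2\,d\nu(x).
\end{equation}

Fix $x$ with $k_x(x)>0$, fix $g\in G$, and define $v(f)=\psi(g+f\otimes k_x)$ for $f\in F$. If $f$ is in the support of $v$, then $g+f\otimes k_x$ has supremum norm less than one. Restricting it to $S\times\{x\}$ gives
\[
\|g(\cdot,x)+k_x(x)f\|_\infty<1.
\]
Since $g(\cdot,x)\in F$, the function $v$ is supported in a translate of $\Omega_F/k_x(x)$. Hence $\int_F|\nabla v|^2\ge k_x(x)^2\lambda(F)\int_Fv^2$. Also $\partial_{f_i}v(f)=(\partial_{f_i\otimes k_x}\psi)(g+f\otimes k_x)$. Integrate over $g$ in the orthogonal complement of $F\otimes k_x$ in $G$. The constant Jacobian cancels, and we obtain
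\[
\int_G\sum_i(\partial_{f_i\otimes k_x}\psi)^2\ge k_x(x)^2\lambda(F)\int_G\psi^2.
\]
This holds trivially when $k_x(x)=0$. Integrating in $x$, and using \eqref{eq:frame} and Jensen's inequality, we find
\[
\lambda(G)\ge\lambda(F)\int k_x(x)^2\,d\nu(x)\ge\lambda(F)\Big(\sum_{l\le n}s_l\Big)^2.
\]
Take the supremum over $F$ and over the chosen singular values.
\end{proof}

The next lemma is used in both constructions of noise.

\begin{lemma}\label{l:limit}
Let finite dimensional subspaces $F_n$ increase and have dense union in $\HH$. Suppose that $Y_n$ has a positive density on $F_n$ whose logarithm is $\ep$-Lipschitz for $|\cdot|$, and that $Y_n\to X$ almost surely in $\X$. Then $X$ is an $\ep$-DP noise.
\end{lemma}

\begin{proof}
Let $|h|\le1$, and let $h_n$ be its orthogonal projection onto $F_n$. For every bounded continuous $g\ge0$ on $\X$ we have $\E g(Y_n+h_n)\le e^\ep\E g(Y_n)$. Since $h_n\to h$ in $\X$, the limit is $\E g(X+h)\le e^\ep\E g(X)$. This extends to indicators of closed sets by monotone approximation, and then to Borel sets by regularity.
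\end{proof}

\begin{proof}[Proof of Theorem \ref{t:dp}]
Statement (i) implies (ii) because $\|X\|<\infty$ almost surely. The inequality $R\le R_{\rm add}$ is immediate.

\emph{Step 1: (ii) implies (iii).} Fix a finite dimensional $F\ne\{0\}$, a dense sequence in $F$, and $\eta>0$. Replace each output $y$ by the first term $z$ of the sequence with $\|y-z\|<\inf_{f\in F}\|y-f\|+\eta$. For $h\in F$ we have $\|z-h\|\le2\|y-h\|+\eta$. Let $q_z(h)$ be the probability of the new output $z$ on input $h\in F$, and put $\rho=2\rho_0+\eta$. Then
\begin{equation}\label{eq:acc}
\sum_{z:\|z-h\|\le\rho}q_z(h)\ge\tfrac34,\qquad q_z(h')\le e^{\ep\lceil|h-h'|\rceil}q_z(h),
\end{equation}
where the second inequality comes from applying privacy along the segment from $h$ to $h'$. Discard the outputs with $q_z\equiv0$, and define
\[
\bar q_z(h)=\sup_{h'\in F}e^{-\ep|h-h'|}q_z(h'),\qquad w_z(h)=e^{-\ep|h|}\bar q_z(h).
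\]
Then $q_z\le\bar q_z\le e^\ep q_z$, and $\log w_z$ is $2\ep$-Lipschitz. With $\chi(t)=\min\{1,(2-t)_+\}$, put
\[
\psi_z(h)=\sqrt{w_z(h)}\;\chi(\|h-z\|/\rho).
\]
This Lipschitz function vanishes outside $z+2\rho\Omega_F$, and $|\nabla\psi_z|\le(\ep+\kappa_F/\rho)\sqrt{w_z}$ almost everywhere. Therefore
\[
\frac{\lambda(F)}{4\rho^2}\int_F\psi_z^2\le\Big(\ep+\frac{\kappa_F}\rho\Big)^2\int_Fw_z.
\]
Pointwise, $\sum_z\psi_z^2(h)\ge\frac34e^{-\ep|h|}$ and $\sum_zw_z(h)\le e^\ep e^{-\ep|h|}$. Summing over $z$ and cancelling $\int_Fe^{-\ep|h|}dh$ gives
\begin{equation}\label{eq:lower}
\lambda(F)\le\tfrac{16}3e^\ep(\ep\rho+\kappa_F)^2.
\end{equation}
The numbers $\kappa_F$ are bounded by the norm of the embedding $\HH\to\X$, so $\Lambda<\infty$.

\emph{Step 2: the lower bound in \eqref{eq:risk}.} Let $\ep\le1$ and $k=\lfloor1/\ep\rfloor\ge1/(2\ep)$. Take $f\in F$ with $|f|=1$ and $\|f\|=\kappa_F$. By \eqref{eq:acc}, on input $0$ the closed $\X$-balls of radius $\rho$ about $0$ and $kf$ have probabilities at least $3/4$ and $3/(4e)$. These sum to more than one, so the balls meet. Hence $\kappa_F\le2\rho/k\le4\ep\rho$, and \eqref{eq:lower} gives $\sqrt{\lambda(F)}\le20\ep\rho$. Letting $\eta\to0$ and taking the supremum over $F$ yields $\sqrt\Lambda\le40\ep\rho_0$. By Markov's inequality we may take $\rho_0=4\sup_h\E\|M(h)-h\|$ whenever this is finite.

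\emph{Step 3: noise on a finite dimensional subspace.} Write $\lambda=\lambda(F)$. Let $\psi\ge0$ be the first Dirichlet eigenfunction of $\Omega_F$, extended by zero, with $\int\psi^2=1$. On a bounded convex domain this function is log-concave \citep{brascamp}, so its superlevel sets are convex. By the coarea formula and the Cauchy--Schwarz inequality,
\[
\int_0^\infty\Per\{\psi^2>t\}\,dt=\int|\nabla\psi^2|\le2\sqrt\lambda=2\sqrt\lambda\int_0^\infty\vol\{\psi^2>t\}\,dt.
\]
So some convex $A\subset\Omega_F$ of positive volume has $\Per(A)\le2\sqrt\lambda\vol(A)$. Let $A_s$ be its Euclidean $s$-neighborhood. By the Brunn--Minkowski inequality, $\log\vol(A_s)$ is concave in $s$, and its right derivative at zero is $\Per(A)/\vol(A)$. Hence $\vol(A_s)\le e^{2\sqrt\lambda s}\vol(A)$. Writing $\dist$ for Euclidean distance,
\[
\int_Fe^{-3\sqrt\lambda\dist(f,A)}df=\int_0^\infty3\sqrt\lambda\,e^{-3\sqrt\lambda s}\vol(A_s)\,ds\le3\vol(A).
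\]

Let $Y$ have density proportional to $e^{-4\sqrt\lambda\dist(f,A)}$. Its normalizing integral is at least $\vol(A)$, so $\E e^{\sqrt\lambda\dist(Y,A)}\le3$. By Jensen's inequality and \eqref{eq:line},
\[
\E\|Y\|\le1+\kappa_F\E\dist(Y,A)\le1+\frac{\kappa_F\log3}{\sqrt\lambda}\le2.
\]
For any $\ep'>0$, the variable $4\sqrt\lambda\,Y/\ep'$ thus has an $\ep'$-Lipschitz log-density on $F$ and expected norm at most $8\sqrt{\lambda(F)}/\ep'$.

\emph{Step 4: (iii) implies (i), and the upper bound in \eqref{eq:risk}.} If $\dim\HH<\infty$, Step 3 suffices. Otherwise, by Lemma \ref{l:basic}(c), choose strictly increasing finite dimensional subspaces $\{0\}=F_0\subset F_1\subset\cdots$ with dense union and $\Lambda-\lambda(F_j)\le16^{-j}\Lambda$. Let $G_j$ be the orthogonal complement of $F_j$ in $F_{j+1}$. By Lemma \ref{l:basic}(b),
\[
\lambda(G_j)\le\lambda(F_{j+1})-\lambda(F_j)\le16^{-j}\Lambda.
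\]
Apply Step 3 independently on each $G_j$, with $\ep_j=2^{-j-1}\ep$, to obtain variables $X_j$. Then
\[
\sum_{j\ge0}\E\|X_j\|\le\sum_{j\ge0}\frac{8\cdot4^{-j}\sqrt\Lambda}{2^{-j-1}\ep}=\frac{32\sqrt\Lambda}\ep.
\]
So $X=\sum_jX_j$ converges almost surely in $\X$ and has expected norm at most this bound. The sum of the first $n$ terms has a log-density on $F_n$ with Lipschitz constant at most $\sum_j\ep_j=\ep$. Lemma \ref{l:limit} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:hilbert}]
Let $F$ be spanned by the first $n$ eigenvectors with nonzero eigenvalue, and put $\sigma=\sum_{k\le n}s_k$. In orthonormal coordinates for $\HH$, we have $\Omega_F=\{x:\sum_ks_k^2x_k^2<1\}$. For a normalized $\psi\in C_c^\infty(\Omega_F)$, integration by parts gives
\[
\sigma=-2\int\psi\sum_ks_kx_k\,\partial_k\psi\le2\int|\psi||\nabla\psi|\le2\Big(\int|\nabla\psi|^2\Big)^{1/2}.
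\]
Conversely, $\Omega_F$ contains the box $\{x:|x_k|<(s_k\sigma)^{-1/2}\text{ for all }k\}$, whose eigenvalue is $\pi^2\sigma^2/4$. Apply Lemma \ref{l:basic}(c) and Theorem \ref{t:dp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:damped}]
Let $Q_j$ be the orthogonal projection in $L^2([0,1])$ onto the derivatives of the Schauder functions of level $j$. The norm of $\HH_b$ is given by $|f|^2=\sum_{j:b_j>0}b_j^{-2}\|Q_jf'\|_2^2$.

\emph{Step 1: the lower bound for $m=1$.} Fix $L\ge1$ with $b_{2L}>0$, if there is one. Let $I$ run over the closed $4$-adic subintervals of $[0,1]$ of lengths $\ell_I=4^{-i}$, $0\le i<L$, and write $b_I=b_{2i+2}$. Let $I_1,\dots,I_4$ be the closed quarters of $I$, from left to right. Define $h_I$ by $h_I(0)=0$ and $h_I'=1_{I_2}-1_{I_4}$.

The function $h_I'$ is a combination of Haar functions of levels $2i+1$ and $2i+2$ supported in $I$. Distinct intervals use disjoint sets of Haar functions, so the $h_I$ are orthogonal in $\HH_b$. Since $b$ is nonincreasing, $|h_I|^2\le\ell_I/(2b_I^2)$. The unit vector $e_I=h_I/|h_I|$ vanishes on $I_1$, and on $I_3$ it equals the constant
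\[
\gamma_I=\frac{\ell_I}{4|h_I|}\ge b_I\sqrt{\ell_I/8}.
\]
Let $F$ be the span of the $e_I$.

For a continuous $f$ and an interval $J$, put $\osc_Jf=\max_Jf-\min_Jf$ and $\mdp_Jf=\frac12(\max_Jf+\min_Jf)$. Define the contrast $D_I(f)=\mdp_{I_3}f-\mdp_{I_1}f$. It satisfies
\begin{equation}\label{eq:shift}
D_I(f+te_I)=D_I(f)+t\gamma_I.
\end{equation}
Comparing the maximum on one quarter with the minimum on another gives
\[
\osc_If\ge\tfrac12(\osc_{I_1}f+\osc_{I_3}f)+|D_I(f)|,\qquad\osc_If\ge\tfrac12(\osc_{I_2}f+\osc_{I_4}f).
\]
Average these and multiply by $\ell_I$ to get $\ell_I\osc_If\ge\sum_{a=1}^4\ell_{I_a}\osc_{I_a}f+\frac12\ell_I|D_I(f)|$. Summing over $I$, the oscillations telescope. Thus
\begin{equation}\label{eq:tree}
\sum_I\ell_I|D_I(f)|\le2\osc_{[0,1]}f\le4\qquad\text{for }f\in\Omega_F.
\end{equation}

We need one inequality on the line. Let $v\in C_c^\infty(\R)$, $t_0\in\R$ and $a>0$, and let $w(t)$ be $t-t_0$ clipped to $[-a,a]$. Then
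\[
\int_{|t-t_0|\le a}v^2=-2\int wvv'\le\frac12\int v^2+2a^2\int(v')^2.
\]
Adding $\int_{|t-t_0|>a}v^2\le a^{-1}\int|t-t_0|v^2$ gives
\begin{equation}\label{eq:oned}
\frac12\int v^2\le\frac1a\int|t-t_0|v^2+2a^2\int(v')^2.
\end{equation}

Let $\psi\in C_c^\infty(\Omega_F)$ with $\int\psi^2=1$, and put $J_I=\int(\partial_{e_I}\psi)^2>0$. By \eqref{eq:shift}, on each line parallel to $e_I$ the function $|D_I|$ has the form $\gamma_I|t-t_0|$. Apply \eqref{eq:oned} on each such line with $a=(8J_I)^{-1/2}$, and integrate over the lines. This gives
\[
\int|D_I|\psi^2\ge\frac{a\gamma_I}4\ge\frac{b_I\sqrt{\ell_I}}{32\sqrt{J_I}}.
\]
With \eqref{eq:tree} we obtain $\sum_I\ell_I^{3/2}b_IJ_I^{-1/2}\le128$. By H\"older's inequality,
\[
\sum_{i<L}b_{2i+2}^{2/3}=\sum_I\big(\ell_I^{3/2}b_IJ_I^{-1/2}\big)^{2/3}J_I^{1/3}\le128^{2/3}\Big(\int|\nabla\psi|^2\Big)^{1/3}.
\]
Hence $\sum_{i\ge0}b_{2i+2}^{2/3}\le128^{2/3}\Lambda(\HH_b)^{1/3}$, which is also trivially true if $b_2=0$. Applying \eqref{eq:line} to the span of $u_{0,1}$ gives $b_0^{2/3}\le\Lambda(\HH_b)^{1/3}$. Since $\sum_jb_j^{2/3}\le2b_0^{2/3}+2\sum_ib_{2i+2}^{2/3}$, we conclude that $\sqrt{\Lambda(\HH_b)}\ge c_1N_1(b)$ for an absolute constant $c_1>0$.

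\emph{Step 2: the lower bound for all $m$.} Let $V_j$ be the span of the Schauder functions of levels at most $j$. It has dimension $2^j$, and its elements are affine on each dyadic interval of length $2^{-j}$. An affine function with slope $t$ on an interval of length $\ell$ has squared $L^2$ norm at least $t^2\ell^3/12$. So, if $b_j>0$,
\begin{equation}\label{eq:inverse}
|f|\le b_j^{-1}\|f'\|_2\le\sqrt{12}\;2^jb_j^{-1}\|f\|_2\qquad\text{for }f\in V_j.
\end{equation}
By the min--max principle, the singular values of $\HH_b\to L^2([0,1])$, in decreasing order, satisfy $s_k\ge b_j2^{-j}/\sqrt{12}$ for $k\le2^j$. Summing over $2^{j-1}<k\le2^j$ and then over $j\ge0$ gives the first inequality in
\begin{equation}\label{eq:trace}
\tfrac17\sum_jb_j\le\tau(\HH_b,dx)\le\sum_{j,k}b_j\|u_{j,k}\|_2\le\sum_jb_j.
\end{equation}
The second is the triangle inequality for the trace norm, and the third uses $\|u_{j,k}\|_2\le2^{-j}$. Applying Theorem \ref{t:product} a total of $m-1$ times, we get
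\[
\sqr{}\!\!\!
\sqrt{\Lambda(\HH_b^{\otimes m})}\ge\Big(\tfrac17\sum_jb_j\Big)^{m-1}\sqrt{\Lambda(\HH_b)}\ge7^{1-m}c_1N_m(b).
\]

\emph{Step 3: the Laplace noise.} Suppose that $Z=\sum_jb_j^{2/3}<\infty$. Then $K=(\sum_jb_j)^{m-1}$ is finite too. For $\bj=(j_1,\dots,j_m)$ write
\[
b_\bj=\prod_ab_{j_a},\qquad[\bj]=\sum_aj_a,\qquad n(\bj)=\max_aj_a,
\]
and consider only indices with $b_\bj>0$. Put $\tilde u_{\bj,\bk}=2^{[\bj]/2}u_{j_1,k_1}\otimes\cdots\otimes u_{j_m,k_m}$. For each $\bj$ there are at most $2^{[\bj]}$ such functions. They take values in $[0,1]$, and at most one is nonzero at any point. With independent $\xi_{\bj,\bk}$ of density $\frac12e^{-|t|}$, define
\[
X=\sum_{l\ge0}X_l,\qquad X_l=\sum_{\bj:\ 2^l-1\le n(\bj)\le2^{l+1}-2}\sigma_\bj\sum_\bk\xi_{\bj,\bk}\,\tilde u_{\bj,\bk},\qquad\sigma_\bj^2=b_\bj\,b_{n(\bj)}^{1/3}.
\]

In the orthonormal basis of $\HH_b^{\otimes m}$, the coordinate $(\bj,\bk)$ is Laplace with scale $\sigma_\bj2^{[\bj]/2}/b_\bj$. By the Cauchy--Schwarz inequality, each partial sum has a log-density whose squared Lipschitz constant is at most the sum of the inverse squared scales. That sum is at most
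\begin{equation}\label{eq:budget}
\sum_\bj b_\bj^2/\sigma_\bj^2=\sum_\bj b_\bj\,b_{n(\bj)}^{-1/3}\le mKZ.
\end{equation}
For the last inequality, choose a coordinate that attains $n(\bj)$ and sum freely over the others.

Consider a nonempty block $X_l$, and put $v_l=\sqrt K\,b_{2^l-1}^{2/3}$. Its indices satisfy $\sigma_\bj\le v_l$ and, by the same counting, $\sum_\bj\sigma_\bj^2\le m2^lv_l^2$. Since $\E e^{t\xi}=(1-t^2)^{-1}\le e^{2t^2}$ for $|t|\le1/2$, we have
\[
\log\E e^{\pm X_l(x)/(2v_l)}\le m2^{l-1}\qquad\text{for every }x.
\]
The function $X_l$ is multilinear on the cells of the dyadic grid of level $2^{l+1}-2$, so its supremum norm is attained at a vertex. There are at most $2^{m2^{l+1}}$ choices of a vertex and a sign. Bounding the maximum of the exponentials by their sum and using Jensen's inequality,
\[
\E\|X_l\|_\infty\le2v_l\big(m2^{l+1}\log2+m2^{l-1}\big)\le4m2^lv_l.
\]
Monotonicity of $b$ gives $\sum_l2^lb_{2^l-1}^{2/3}\le2Z$. So the series converges uniformly almost surely, and $\E\|X\|_\infty\le8m\sqrt K\,Z$.

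By \eqref{eq:budget} and Lemma \ref{l:limit}, the variable $\sqrt{mKZ}\,X/\ep$ is an $\ep$-DP noise. Its expected norm is at most $8m^{3/2}KZ^{3/2}/\ep=8m^{3/2}N_m(b)/\ep$. Taking $\ep=1$ in \eqref{eq:risk} gives the upper bound on $\sqrt\Lambda$ with $C_m=1280\,m^{3/2}$. The statements on existence and optimality now follow from Theorem \ref{t:dp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sheet}]
The right inequality is proved in \citet{dkll}. For the left one, put $m=d-1$. The process $W_t=B_d(t,\cdot)$ is the Wiener process in $C([0,1]^m)$ associated with $\HH_{\mathbf 1}^{\otimes m}$, where $\mathbf 1$ is the constant sequence. Also $\|B_d\|_\infty=\sup_{t\le1}\|W_t\|_\infty$.

Let $F=V_L^{\otimes m}\subset\HH_{\mathbf 1}^{\otimes m}$. This is exactly $\HH_b^{\otimes m}$ for the sequence with $b_j=1$ for $j\le L$ and $b_j=0$ otherwise. By Theorem \ref{t:damped} and monotonicity of $\lambda$,
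\[
\lambda(F)=\Lambda(\HH_b^{\otimes m})\ge c_m^2(L+1)^{3+2(m-1)}=c_m^2(L+1)^{2d-1},
\]
where $c_m$ is the constant in that theorem. Inequality \eqref{eq:inverse} compares two Hilbert norms, so it passes to tensor products. Thus $|f|\le a\|f\|_2\le a\|f\|_\infty$ on $F$, with $a=(\sqrt{12}\,2^L)^m$.

For small $r$, take the largest integer $L$ with $2a^2\le r^{-2}$. Then $L=m^{-1}\log_2(1/r)+O(1)$. By Lemma \ref{l:basic}(d) and (a),
\[
P(\|B_d\|_\infty\le r)\le S_F(r^{-2})\le\exp\Big(-\frac{\lambda(F)}{4r^2}\Big)\le\exp\Big(-\frac{c_m^2(L+1)^{2d-1}}{4r^2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:entropy}]
Let $U$ be the unit ball of the Cameron--Martin space of $B_d$. For $\gamma>0$, the relation $-\log P(\|B_d\|_\infty\le r)\asymp r^{-2}\log^{2\gamma}(1/r)$ is known to be equivalent to each of
\[
\log N(\mathcal F_d,r)\asymp r^{-1}\log^\gamma(1/r),\qquad e_n(U)\asymp n^{-1}\log^\gamma n.
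\]
The first equivalence is due to \citet{bgl}, and the second to \citet{kl} and \citet{ll}. By Theorem \ref{t:sheet}, both relations hold with $\gamma=d-1/2$. This proves (a).

For (b), write $E_n(\alpha)=n^{-\alpha}(\log n)^{\alpha(d-1)+1/2}$. The upper bound $e_n(U_p^\alpha)=O(E_n(\alpha))$ is known throughout the stated range \citep[see][Chapter 6]{dtu}, and goes back to \citet{belinsky}. Even reflection and rescaling in each variable map $U$ into a constant multiple of $U_2^1$ and preserve the supremum norm. Hence $e_n(U_2^1)\ge cE_n(1)$ for large $n$.

The set of allowed pairs $(1/p,\alpha)$ is open and contains $(1/2,1)$. Given an allowed pair, we can therefore choose another, $(1/p_1,\alpha_1)$, and $\theta\in(0,1)$ such that
\[
(1/2,1)=(1-\theta)(1/p,\alpha)+\theta(1/p_1,\alpha_1).
\]
Then $W_2^1$ is the complex interpolation space $[W_p^\alpha,W_{p_1}^{\alpha_1}]_\theta$. This is the usual interpolation theorem for Bessel potential spaces \citep[Section 6.4]{bergh}. Its proof applies here because the imaginary powers of the defining multiplier are bounded on $L^q$ for $1<q<\infty$, with polynomial growth, one variable at a time. A complex interpolation space embeds in the real interpolation space with parameters $(\theta,\infty)$ \citep[Theorem 4.7.1]{bergh}. So there is a constant $C'$ such that, for all $t>0$,
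\[
U_2^1\subset C'\big(t^\theta U_p^\alpha+t^{\theta-1}U_{p_1}^{\alpha_1}\big).
\]
Adding coverings of the two terms and optimizing $t$ gives
\[
cE_{2n}(1)\le e_{2n}(U_2^1)\le2C'\,e_n(U_p^\alpha)^{1-\theta}\,e_n(U_{p_1}^{\alpha_1})^\theta.
\]
Finally, $E_{2n}(1)\asymp E_n(\alpha)^{1-\theta}E_n(\alpha_1)^\theta$. The upper bound for $(p_1,\alpha_1)$ therefore yields the lower bound for $(p,\alpha)$.
\end{proof}

\end{document}
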